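# On the Persistence of Spurious Fixed Points in Approximate Value Iteration and Temporal–Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

De Farias and Van Roy proved that approximate value iteration has a fixed point when actions are drawn from a softmax rule and states are weighted by the resulting invariant distribution. They asked how accurate such fixed points are. We show that they need not become accurate as the basis becomes complete.

For every discount factor we construct a single problem, with at most two actions per state, whose state consists of a finite mode and a random label on the circle. The label affects neither rewards nor transitions between modes, so the Fourier basis of degree zero in each mode already represents the optimal value function. Yet for every positive degree and every sufficiently small temperature, there is a fixed point whose error is bounded away from zero and whose policy has nearly the worst possible average reward. Its translates form a local attractor for the differential equation of temporal–difference learning (TD). Inaccurate fixed points also persist for cosine bases and for uniform periodic splines of every positive degree, on problems that may depend on the temperature.

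Finally, when invariant densities are uniformly bounded above and below, we prove that averaging the projections over many resolutions and truncating the result restores consistency, for a class of bases that includes the Fourier basis.

Key Words: Dynamic programming, reinforcement learning, temporal–difference learning, consistency, spurious fixed points.

# 1 Introduction

A basic requirement of a numerical method is consistency: its solutions should approach the true solution as the approximation space is enlarged. This paper asks whether on–policy approximate dynamic programming meets this requirement.

The method in question was introduced by de Farias and Van Roy (Ref. [1]). It backs up the current approximation under a softmax policy and projects the result onto the span of the basis functions, using the invariant distribution of that policy as weights. Its fixed points are the stationary points of TD with exploration. Ref. [1] establishes that they exist and closes by asking how well they approximate the optimal value function.

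There are good reasons to expect consistency. For a single policy, the error is at most a constant multiple of the best approximation error (Ref. [2]). For control, comparable bounds hold for state aggregation (Ref. [3]) and for averagers (Ref. [4]). Fitted value iteration is consistent when the transition kernel is sufficiently smoothing (Ref. [5]). On–policy methods also converge when the policy responds weakly enough to the weights (Refs. [6, 7]).

Negative examples are known as well. A small basis can lead to the worst policy (Refs. [8, 9]), and aggregation can produce cycles (Ref. [10]). Closest to our work, Mehta and Meyn (Ref. [11]) exhibit a second solution of the projected Bellman equation for Q–learning with a two–dimensional basis that contains the optimal Q–function. Each of these examples is built for one fixed architecture. They leave open the obvious remedy, which is to add basis functions.

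We prove that this remedy can fail. Our results are as follows.

1. For each discount factor, one problem has spurious fixed points for the Fourier basis of *every* positive degree and *every* sufficiently small temperature. They attract nearby solutions of the TD differential equation, at a linearized rate that does not deteriorate with the degree, and their policies are nearly the worst possible in average reward (Theorem 5.1). The optimal value function lies in every one of the approximation spaces. Accurate fixed points exist alongside the spurious ones.
2. At any fixed temperature, a suitable problem has persistent spurious fixed points for cosines, for algebraic polynomials under the arcsine law, or for uniform periodic splines of any given positive degree (Theorem 5.2). We make no stability claim for these bases.
3. Assume that invariant densities are bounded above and below. Then the original method is consistent if the transition laws have bounded densities (Proposition 6.1). Without transition densities, a truncated average of projections at many resolutions is consistent, under a condition on the basis that Fourier bases satisfy (Theorem 6.1).

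In our examples the approximation comes to depend on a variable that has no effect on the problem. The dependence alters which states are visited, and least squares under the altered distribution reproduces the dependence. This resembles the sunspot equilibria of Ref. [12] and the policy confounding of Ref. [13]. Failure of spectral truncation, together with a repair that acts across frequencies, is familiar from conservation laws (Ref. [14]).

# 2 Exact and Approximate Value Iteration

Consider a controlled Markov chain on a measurable space $\mathcal S$, with at most $N$ actions per state, bounded rewards $g_a(x)$, transition kernels $P_a$, and discount factor $\alpha\in(0,1)$. Write $J_\mu$ for the value function of a stationary policy $\mu$. The optimal value function $J^*$ is the bounded fixed point of
$$(TJ)(x)=\max_a Q_J(x,a),\qquad Q_J(x,a)=g_a(x)+\alpha(P_aJ)(x).$$
Throughout, we assume that each stationary policy has a unique invariant distribution $\pi_\mu$. We also assume that its density with respect to a fixed finite measure $\lambda$ lies in an interval $[c,C]\subset(0,\infty)$ that does not depend on $\mu$. Norms $\|\cdot\|_\lambda$ and $\|\cdot\|_\pi$ are $L^2$ norms.

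For a temperature $\delta>0$, the $\delta$–greedy policy $\mu_J$ picks $a$ with probability proportional to $\exp(Q_J(x,a)/\delta)$. Put
$$(T_\delta J)(x)=\sum_a\mu_J(x,a)Q_J(x,a).$$
Lemma 4.1 of Ref. [1] gives
$$0\le TJ-T_\delta J\le b_\delta:=\delta(N-1)/e. \tag{1}$$
Thus bounded fixed points of $T_\delta$ are within $b_\delta/(1-\alpha)$ of $J^*$.

Let $V$ be the span of finitely many bounded functions, linearly independent in $L^2(\lambda)$. Let $\Pi_\mu$ be the projection onto $V$ in $L^2(\pi_\mu)$. The operator of Ref. [1] is
$$H_\delta J=\Pi_{\mu_J}T_\delta J.$$
Write $J=\Phi r$, and let $\phi(x)$ be the vector of basis functions. The fixed points of $H_\delta$ are the stationary points of the TD differential equation
$$\dot r=\int\phi\,(T_\delta\Phi r-\Phi r)\,d\pi_{\mu_{\Phi r}}. \tag{2}$$

Given a sequence of spaces whose union is dense in $L^2(\lambda)$, we call the method *consistent* if
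$$\sup_J\Big\|\Big(|J-J^*|-\frac{b_\delta}{1-\alpha}\Big)^+\Big\|_\lambda\longrightarrow0, \tag{3}$$
where the supremum is over the fixed points at each stage. In words, only the bias due to exploration survives in the limit.

# 3 On Irrelevant Labels

**Definition 3.1.** A *labelled problem* has state space $\{0\}\cup(\mathcal M\times Y)$, where $\mathcal M$ is a finite set of modes and $(Y,\nu)$ is a probability space. A label $y\sim\nu$ is drawn on leaving state $0$ and is kept until the next return. Rewards and transitions between modes do not depend on it. State $0$ has a single action, with $P(0,0)>0$ and $P(0,m)>0$ for every mode $m$. The expected time to reach $0$ is bounded over states and policies.

In such a problem $J^*$ does not depend on the label. Let $w_m(y)$ be the expected number of visits to mode $m$ between successive visits to $0$, when the label is $y$. Then
$$\pi_\mu(m,dy)=\pi_\mu(0)\,w_m(y)\,\nu(dy).$$
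The assumption of Section 2 therefore holds, with $\lambda$ equal to a unit mass at $0$ plus a copy of $\nu$ on each mode.

Let $F$ be a finite–dimensional space of bounded functions of the label that contains the constants. We take $V$ to consist of all $J$ with $J(0)$ arbitrary and $J(m,\cdot)\in F$ for each $m$. Thus $V$ contains a lookup table for the relevant part of the state. In particular, it contains $J^*$ and the label–independent fixed points of $T_\delta$, which exist by Lemma 4.3 of Ref. [1].

Let $\Pi_F$ be the projection onto $F$ in $L^2(\nu)$. With $w_m$ computed under $\mu_J$, define $s(J)\in V$ by
$$s(J)(0)=(T_\delta J-J)(0),\qquad s(J)(m,\cdot)=\Pi_F\big[w_m\cdot(T_\delta J-J)(m,\cdot)\big]. \tag{4}$$
The fixed points of $H_\delta$ are the zeros of $s$. For a basis that is orthonormal in $L^2(\lambda)$, equation (2) reads $\dot J=\pi_{\mu_J}(0)\,s(J)$.

Say that a space $F'$ on $(Y',\nu')$ *covers* $F$ if there is a measure–preserving map $\omega:Y'\to Y$ such that $F\circ\omega\subseteq F'$ and $\mathrm E[v\mid\omega]\in F\circ\omega$ for all $v\in F'$.

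**Lemma 3.1** *If $F'$ covers $F$ and $J$ is a fixed point of $H_\delta$ for $F$, then $J\circ\omega$ is a fixed point for $F'$.*

**Proof:** The bracket in (4) depends on $y$ only through the values $J(\cdot,y)$. For $J\circ\omega$, it therefore equals the original bracket composed with $\omega$. Its inner product with $v\in F'$ equals its inner product with $\mathrm E[v\mid\omega]$, which is zero. The equation at state $0$ involves only $J(0)$ and the means of the functions $J(m,\cdot)$, and these are unchanged. **q.e.d.**

**Example 3.1** *Let the label be uniform on $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $F_K$ be the trigonometric polynomials of degree at most $K$. Then $F_K$ covers $F_1$ for every $K\ge1$, with $\omega(y)=Ky$. Indeed, conditioning on $\omega$ deletes the frequencies not divisible by $K$.*

**Example 3.2** *Let the label be uniform on $[0,1]$. For $K\ge4$, the span of $\cos\pi ky$, $0\le k\le K$, covers $\mathrm{span}\{1,\cos\pi u,\cos2\pi u\}$. To see this, take $j=\lfloor K/2\rfloor$, so that $2j\le K<3j$, and define $\omega$ by $\cos\pi\omega=\cos\pi jy$. In the variable $\cos\pi y$, these spaces are the algebraic polynomials under the arcsine law.*

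**Example 3.3** *Let the label be uniform on $\mathbb R/\mathbb Z$. Periodic splines of a given degree with knots at the multiples of $1/(3j)$ cover those with knots at the multiples of $1/3$, with $\omega(y)=jy$. Conditioning averages over translations by multiples of $1/j$, which preserve the knots.*

It is therefore enough to find spurious fixed points for three–dimensional spaces $F$. There are none when $F$ is spanned by the indicators of a partition, because $T_\delta$ then maps $V$ into itself. The next section shows how continuous functions differ.

# 4 Self–Supporting Errors

Put $\beta=\alpha/2$. The core of our construction consists of two modes, $A$ and $B$. In mode $m$ one may *stop*, which pays nothing and leads to state $0$. One may also *continue*, which pays $g_m$ and leads to the other mode or to state $0$ with equal probability.

Suppose that $J(0)=0$ and that the approximate values at the current label are $z=(z_A,z_B)$. The advantages of continuing and the Bellman residuals are
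$$c_A=g_A+\beta z_B,\qquad c_B=g_B+\beta z_A,\qquad R_m=c_m^+-z_m.$$
Let $G_{mn}(z)$ be the expected number of visits to $n$ before reaching $0$, starting from $m$, under the greedy policy with ties split evenly. The matrix $G(z)$ is invertible. Let $Z_m(z)$ be the vector with components $G_{mn}(z)R_n(z)$. It is the total expected temporal difference, mode by mode, caused by one arrival at $m$. Away from ties,
$$v\cdot Z_A=v_AR_A+\tfrac12\mathbf 1\{c_A>0\}\,v\cdot Z_B,\qquad v\cdot Z_B=v_BR_B+\tfrac12\mathbf 1\{c_B>0\}\,v\cdot Z_A. \tag{5}$$

Now let $F$ be a three–dimensional space of continuous functions on an interval or a circle. Substituting $z=(f_A(u),f_B(u))$ turns all of these quantities into functions of the label $u$.

**Definition 4.1.** A *seed* consists of rewards $g_A,g_B$, a basis $1,f_A,f_B$ of $F$, and points $u_1,\dots,u_5$ near which the basis is smooth, such that:

(i) $R_B$ has simple zeros at $u_1,u_2,u_3$, with $c_B<0$ at $u_1,u_2$ and $c_B>0$ at $u_3$;

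(ii) $R_A$ has simple zeros at $u_1,u_4,u_5$, with $c_A>0$ at $u_1$ and $c_A<0$ at $u_4,u_5$;

(iii) no nonzero element of $F$ vanishes on $\{u_1,u_2,u_3\}$ or on $\{u_1,u_4,u_5\}$.

These conditions give $f_B(u_1)=f_B(u_2)=0<f_B(u_3)$ and $f_A(u_4)=f_A(u_5)=0<f_A(u_1)$. Consequently $c_A>0$ at $u_2,u_3$ and $c_B<0$ at $u_4,u_5$, so none of the five points is a tie.

The next lemma says that, with a suitable distribution of arrivals, the mean update at a seed can point in any direction. In particular it can vanish.

**Lemma 4.1** *Given a seed, let $v=(v_A,v_B)\in F^2$. If $v\cdot Z_A\ge0$ and $v\cdot Z_B\ge0$ near $u_1,\dots,u_5$, then $v=0$.*

**Proof:** Near $u_1$ and $u_2$ we have $v\cdot Z_B=v_BR_B$, and $R_B$ changes sign. Hence $v_B(u_1)=v_B(u_2)=0$. In the same way, $v_A(u_4)=v_A(u_5)=0$.

Near $u_1$, equation (5) gives
$$v\cdot Z_A=v_AR_A+\tfrac12v_BR_B=v_AR_A+O((u-u_1)^2),$$
since $v_B$ and $R_B$ both vanish at $u_1$. The zero of $R_A$ is simple, so $v_A(u_1)=0$. By (iii), $v_A=0$.

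Near $u_3$ both modes continue, and (5) now gives $v\cdot Z_B=\frac43v_BR_B$. Hence $v_B(u_3)=0$, and $v_B=0$ by (iii). **q.e.d.**

**Lemma 4.2** *Let $F$ be a three–dimensional space of continuous functions on an interval or a circle. Suppose that $F$ contains the constants and that its elements are analytic on each of finitely many closed subintervals covering the domain. Then $F$ has a seed for every $\alpha\in(0,1)$.*

**Proof:** We first treat three model spaces, using a small parameter $\zeta>0$.

| space | $f_B$ | $\beta f_A$ | $u_1,\dots,u_5$ |
|---|---|---|---|
| $1,\cos u,\sin u$ | $\sin u+\frac12$ | $4[\cos\zeta-\cos(u+\frac\pi6+2\zeta)]$ | $-\frac\pi6,\ \frac{7\pi}6,\ \frac{5\pi}6,\ -\frac\pi6-\zeta,\ -\frac\pi6-3\zeta$ |
| $1,u,u^2$ | $u(u+1)$ | $4(u+\zeta)(u+2\zeta)$ | $0,\ -1,\ 2,\ -\zeta,\ -2\zeta$ |
| $1,u^+,u^-$ | $u^++u^--2$ | $\zeta(u^+-1)+2u^-$ | $2,\ -2,\ -3,\ 1,\ -\zeta/2$ |

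In each row set
$$g_A=f_A(u_1),\qquad g_B=f_B(u_3)-\beta f_A(u_3). \tag{6}$$
The function $f_B$ has simple zeros at $u_1,u_2$, and $f_A$ has simple zeros at $u_4,u_5$. By (6), $c_A-f_A$ vanishes at $u_1$ and $c_B-f_B$ vanishes at $u_3$.

As $\zeta\to0$, the derivative of $c_A-f_A$ at $u_1$ tends to $\beta f_B'(u_1)\ne0$. The derivative of $c_B-f_B$ at $u_3$ tends to $\sqrt3/2$, $11$ and $-1$ in the three rows. The values of $c_B$ at $(u_1,u_2,u_3)$ tend to $(-7,-1,1)$, $(-10,-6,6)$ and $(-5,-1,1)$.

Next, $c_A(u_1)=g_A>0$. In the first two rows $g_A=O(\zeta^2)$, while $f_B$ is negative and of exact order $\zeta$ at $u_4,u_5$. In the third row $g_A=O(\zeta)$, while $f_B\le-1$ at these points. Thus $c_A<0$ at $u_4,u_5$ for small $\zeta$. Condition (iii) and the independence of $1,f_A,f_B$ are immediate.

For a general space, write $F=\mathrm{span}\{1,\psi_1,\psi_2\}$ and consider the plane curve $\psi=(\psi_1,\psi_2)$. Suppose first that $\det(\psi',\psi'')\ne0$ at an interior point $u_0$ of some analytic piece. In the variable $x=(u-u_0)/h$, the space $F$ then contains functions that converge to $x$ and $x^2$ in $C^1[-3,3]$ as $h\to0$. Substitute these into the second row, move $u_1,u_2,u_4,u_5$ to the perturbed simple zeros, and define the rewards by (6). The remaining conditions are open, so they hold for small $h$.

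Otherwise, each analytic piece of the curve lies in a line. The curve is connected and does not lie in a single line, so it contains two nonparallel segments with a common endpoint. These form an affine image of the graph of $|x|$ on $[-4,4]$. All but finitely many of their points are traversed with nonzero velocity. After shrinking the segments to avoid the exceptions, the third row applies. **q.e.d.**

It remains to produce the required arrivals in a problem whose data ignore the label. We use *selector* modes, where a decision depends on the approximate values through a small probability of entering the core. One of the actions also sends the system to the core after a long delay. Discounting hides this delayed arrival from the decision, but the invariant distribution counts it in full.

# 5 Persistence of Spurious Fixed Points

The following theorem is our main result. In it, equation (2) is written in the orthonormal basis formed by the indicator of $0$ and, on each mode, the functions $1,\sqrt2\cos ky,\sqrt2\sin ky$ for $1\le k\le K$.

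**Theorem 5.1** *Let $\alpha,\theta\in(0,1)$. There exist a labelled problem with a uniform label on $\mathbb T$ and at most two actions per state, a mode $E$, and $\delta_0>0$ with the following property. For every $\delta\in(0,\delta_0)$ and every $K\ge1$, the operator $H_\delta$ for $F_K$ has a fixed point $J$, with policy $\mu=\mu_J$, such that:*

*(a) For every label $y$,*
$$\Big|J^*(E)-\frac1{1-\alpha}\Big|\le\theta,\qquad\Big|J(E,y)-\frac2{1-\alpha}\Big|\le\theta,\qquad J_\mu(E,y)\le\theta.$$

*(b) The average reward of $\mu$ is at most $\theta$. Every stationary discount–optimal policy has average reward at least $1-\theta$, and no stationary policy has average reward below $-\theta$.*

*(c) The translates of $J$ in the label form an asymptotically stable circle of stationary points of (2). Every solution starting near this circle converges exponentially to one of its points. The set of eigenvalues of the Jacobian at $J$ is the same for all $K\ge2$.*

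## 5.1 Preliminary Lemmas

We first reduce stability at all degrees to a statement about degree one. Let $\mathcal H$ be the space of complex functions that vanish at state $0$ and lie in $\mathrm{span}\{e^{-iu},1\}$ on each mode. Call a linear map on the degree–one space *admissible* if:

- zero is an algebraically simple eigenvalue, and all other eigenvalues have negative real part;
- all eigenvalues of its orthogonal compression to $\mathcal H$ have negative real part.

We use the same term for maps that involve only some of the modes.

**Lemma 5.1** *Let $J$ be a zero of $s$ for $F_1$ that depends on the label and has an admissible Jacobian. Then its lift $J(m,Ky)$ satisfies part (c) of Theorem 5.1.*

**Proof:** We use a Bloch decomposition. Let $M(u)$ be the derivative of the bracket in (4) with respect to the vector $J(\cdot,u)$, and let $\hat M(l)$ be its Fourier coefficients. At the lift, the Jacobian acts on the modes by multiplication by $M(Ky)$, followed by projection onto $F_K$. It therefore couples only frequencies that are congruent modulo $K$. The coordinate $J(0)$ is coupled only to multiples of $K$.

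The frequencies $-K,0,K$, together with $J(0)$, give a copy of the degree–one Jacobian. Each of the other $K-1$ residue classes contains two frequencies, $k-K$ and $k$, and gives the block
$$\begin{bmatrix}\hat M(0)&\hat M(-1)\\ \hat M(1)&\hat M(0)\end{bmatrix}.$$
This block is the compression of the degree–one Jacobian to $\mathcal H$. At a zero of $s$, the Jacobian of (2) is that of $s$ multiplied by $\pi_\mu(0)$, which does not depend on $K$.

The field commutes with translations of the label, so the translates of the lift form a circle of stationary points. Along this circle zero is a simple eigenvalue, and all other eigenvalues have negative real part. A manifold of equilibria with this property is stable, and nearby solutions converge exponentially to points of it (Ref. [15]). **q.e.d.**

The second lemma lets us treat a small temperature as a regular perturbation.

**Lemma 5.2** *Let $\ell_1(u,r),\dots,\ell_n(u,r)$ and $\Theta(u,r,q)$ be smooth functions of $u\in\mathbb T$, $r\in\Re^d$ and $q\in[0,1]^n$. Suppose that the functions $\ell_k(\cdot,r_0)$ have only simple zeros and that no two share a zero. Put $q_k=(1+e^{-\ell_k/\delta})^{-1}$ for $\delta>0$, and $q_k=\mathbf 1\{\ell_k>0\}$ for $\delta=0$. Then $\int\Theta(u,r,q)\,du$ and its gradient in $r$ are jointly continuous in $(r,\delta)$, for $r$ near $r_0$ and $\delta\ge0$.*

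**Proof:** By a partition of unity, we may work on an arc where at most one $\ell_k$ comes near zero and where that function has nonzero derivative in $u$. The other $q_j$ converge to constants as $\delta\to0$, uniformly along with their first derivatives. Take $t=\ell_k(u,r)$ as the variable of integration. Then $q_k$ no longer depends on $r$. We may differentiate under the integral and apply dominated convergence. **q.e.d.**

Now fix the seed in the first row of the table, and multiply $f_A,f_B,g_A,g_B$ by $4/(\alpha(1-\alpha))$. For small $\zeta$, the zeros of $c_A$ and $c_B$ are simple and distinct. Indeed, they approach the zeros of $\sin u+\frac12$ and of $3+4\cos(u+\frac\pi6)$, respectively.

Add a second copy $A',B'$ of the core, with the same rewards, and put
$$\tilde z(u)=\big(f_A(u),f_B(u),f_A(-u),f_B(-u)\big).$$
Regard each $Z_m$ as a vector in $\Re^4$. Let $\Sigma$ be the finite set of labels at which one of the four modes has a tie. Note that
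$$\tfrac\alpha2(\tilde z_B+\tilde z_{B'})=\frac2{1-\alpha}. \tag{7}$$

Let $\rho$ be the reflection that exchanges primed and unprimed modes and replaces $u$ by $-u$. It fixes $\tilde z$. Its purpose is the following observation, which we use twice.

**(P)** Suppose that a $C^1$ field commutes with translations and with $\rho$. Suppose that it has a $\rho$–invariant zero $J$ that depends on the label, and that its Jacobian at $J$ has a one–dimensional kernel. Then every $C^1$–close field with the same symmetries has a nearby $\rho$–invariant zero, where its Jacobian is again singular.

To see this, note that translation symmetry puts $\partial_uJ$ in the kernel, and $\rho\,\partial_uJ=-\partial_uJ$. The Jacobian is thus invertible on the $\rho$–invariant subspace, and the implicit function theorem applies there. Translation symmetry gives the last assertion.

An *ideal selector* is a triple $(p,m,\ell)$ consisting of a weight $p>0$, a core mode $m$, and an affine function $\ell$ on $\Re^4$. Its mirror image is obtained by exchanging primed and unprimed modes in $m$ and in $\ell$.

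**Lemma 5.3** *There is a finite list of ideal selectors $(p_i,m_i,\ell_i)$, consisting of mirror pairs, such that each $\ell_i\circ\tilde z$ has only simple zeros, all outside $\Sigma$, and such that the field*
$$X(z)=\Pi_{F_1}\sum_ip_i\,\mathbf 1\{\ell_i(z)>0\}\,Z_{m_i}(z),\qquad z\in F_1^4,$$
*vanishes at $\tilde z$ and has an admissible Jacobian there.*

**Proof:** Write $\tilde z(u)=z_0+z_1\cos u+z_2\sin u$. The vectors $z_1,z_2$ are independent. Extend them to a basis of $\Re^4$, and let $n_1,\dots,n_4$ be the dual basis. Every proper open arc of $\mathbb T$ with distinct endpoints has the form $\{\ell\circ\tilde z>0\}$ for an affine $\ell$.

*Balancing.* Consider the vectors $\Pi_{F_1}[\mathbf 1_IZ_m(\tilde z)]$, where $m$ is a core mode and $I$ is an arc with endpoints outside $\Sigma$. The convex cone they generate is all of $F_1^4$. Otherwise, some $v\neq0$ would have a nonnegative inner product with all of them. We would then have $v\cdot Z_m\ge0$ off $\Sigma$, contradicting Lemma 4.1 for one of the two copies.

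Finitely many of these vectors already generate the cone. Fix such a collection. Any bounded set of vectors can be cancelled by nonnegative combinations of its members with bounded coefficients.

*Stabilizing.* The residuals have finitely many zeros. Choose five distinct labels $y_1,\dots,y_5\notin\Sigma$ at which all four residuals are nonzero. At each of them the vectors $Z_m(\tilde z(y_k))$ form a basis of $\Re^4$, since $G$ is invertible. For each $k$, consider the three vectors
$$\chi=n_1\cos y_k+n_2\sin y_k+n,\qquad n\in\{0,n_3,n_4\}.$$
For each such $\chi$, write $-\chi=\sum_m\kappa_mZ_m(\tilde z(y_k))$. For a small $\sigma>0$, put
$$\ell(z)=\chi\cdot(z-z_0)-\cos\sigma,\qquad\text{so that}\quad \ell(\tilde z(u))=\cos(u-y_k)-\cos\sigma.$$
Include the selector $(\kappa_m,m,\ell)$ if $\kappa_m>0$, and the selector $(-\kappa_m,m,-\ell)$ if $\kappa_m<0$.

The contribution of these selectors to $X(\tilde z)$ is bounded as $\sigma\to0$. Cancel it with balancing selectors from the fixed collection, and then append the mirror images of all selectors. We obtain $X(\tilde z)=0$. By Lemma 5.2, applied term by term, $X$ is $C^1$ near $\tilde z$.

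Let $L$ be its Jacobian, and let $v,h\in F_1^4$. For given $k$ and $\chi$, the motion of the endpoints $y_k\pm\sigma$ contributes to $\langle v,Lh\rangle$ the amount
$$\sum_{u=y_k\pm\sigma}\frac{\big(v(u)\cdot\sum_m\kappa_mZ_m(\tilde z(u))\big)\,(\chi\cdot h(u))}{2\pi\sin\sigma}=-\frac{(\chi\cdot v(y_k))(\chi\cdot h(y_k))}{\pi\sigma}+O(1).$$
Apart from the mirror images of these terms, all other contributions are bounded as $\sigma\to0$. Hence $\sigma L\to-\Gamma$, where $\Gamma=\Gamma_0+\rho\Gamma_0\rho$ and $\Gamma_0$ is the symmetric positive semidefinite map given by
$$\langle h,\Gamma_0h\rangle=\frac1\pi\sum_{k,\chi}(\chi\cdot h(y_k))^2.$$

Suppose that $\Gamma_0h=0$, and put $h_j=n_j\cdot h$. The functions $h_3$, $h_4$ and $h_1\cos u+h_2\sin u$ have degree at most two and vanish at five points. They therefore vanish identically. Thus $(h_1+ih_2)e^{-iu}$ is purely imaginary. It contains only the frequencies $-2,-1,0$, so it is constant. This means that $h$ is a multiple of $\partial_u\tilde z$. Conversely, $\partial_u\tilde z$ is annihilated by $\Gamma_0$ and by $\rho\Gamma_0\rho$, so it spans the kernel of $\Gamma$.

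The function $\partial_u\tilde z$ contains the frequency $+1$ and so does not belong to $\mathcal H$. The compression of $\Gamma$ to $\mathcal H$ is therefore positive definite. Finally, $L\,\partial_u\tilde z=0$ by translation symmetry. By continuity of eigenvalues, $L$ is admissible for small $\sigma$. **q.e.d.**

## 5.2 Main Analysis

We now prove Theorem 5.1. Write $\ell_i(z)=a_i\cdot z+b_i$ for the affine functions of Lemma 5.3. The problem has two small parameters, $\eta$ and $\epsilon$, chosen in that order.

State $0$ pays nothing and leads to each mode with probability $\epsilon$ times the weight listed below. All unassigned probability leads to state $0$.

| mode | weight | action | reward | next mode |
|---|---|---|---|---|
| core $m$ | $\eta$ | stop | $0$ | none |
| | | continue | $g_m$ | its partner with probability $\frac12$ |
| delay $D_m$, one per core mode | $\eta$ | wait | $0$ | $m$ with probability $\epsilon$, otherwise $D_m$ |
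| selector $i$ | $2p_i$ | accept | $\alpha\eta b_i$ | $D_{m_i}$ with probability $\frac12$; core $n$ with probability $\eta a_{in}^+$ |
| | | reject | $0$ | core $n$ with probability $\eta a_{in}^-$ |
| $E$ | $\eta$ | work | $1$ | $E$ with probability $1-\epsilon^2$ |
| | | quit | $0$ | $B$ or $B'$, each with probability $\frac12$ |

This is a labelled problem. The reflection $\rho$ extends to it and fixes $E$.

*Step 1: rescaling.* We work with $F_1$. Call state $0$ and the delay modes *fast*, and all other modes *slow*. Let $\Psi$ be the field $s$ with its slow components divided by $\epsilon$. The fast components are
$$\Psi(0)=-(1-\alpha)J(0)+\epsilon\cdot(\text{a linear function of }J),$$
$$\Psi(D_m)=\Pi_{F_1}\Big[\xi_m\cdot\big(-(1-\alpha)J(D_m)+\alpha\epsilon(J(m)-J(D_m))\big)\Big],\qquad \xi_m=\eta+\sum_{i:\,m_i=m}p_iq_i, \tag{8}$$
where $q_i$ is the probability of accepting at selector $i$. Near any $J$ for which quitting is strictly preferred at $E$ for all labels, the formulas for $\Psi$ also make sense at $\epsilon=0$ and $\delta=0$.

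*Step 2: a zero at $\epsilon=\delta=0$.* Set the fast values to zero, so that (8) vanishes, and let $z$ denote the core values. The advantage of accepting at selector $i$ is then $\alpha\eta\,\ell_i(z)$. Every arrival at $D_m$ eventually reaches $m$. Provided that quitting is preferred at $E$, the core component of $\Psi$ is therefore
$$X(z)+\eta X_1(z).$$
Here $X_1$ accounts for the arrivals of order $\eta$. These come directly from the selectors, from episodes that start in core or delay modes, and from $E$. The field $X_1$ does not depend on $\eta$, has the same symmetries as $X$, and is $C^1$ by Lemma 5.2.

By Lemma 5.3 and (P), for small $\eta$ this field has a $\rho$–invariant zero $z^\eta$ close to $\tilde z$, with an admissible Jacobian $L_\eta$. Fix $\eta$ so small that the ties remain simple and separated as before, and that (7) holds for $z^\eta$ with an error of at most $\theta/2$.

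Complete $z^\eta$ to a function $J^0$ as follows. On each selector, $w_i$ is constant, and the backed–up value depends only on core and fast values. Let $J^0$ be the projection of that value onto $F_1$. On $E$, let $J^0(E)=\frac\alpha2(z^\eta_B+z^\eta_{B'})$. The advantage of quitting is then $(1-\alpha)J^0(E)-1\ge\frac12$. Thus $J^0$ is a $\rho$–invariant zero of $\Psi$.

*Step 3: perturbation.* Each coordinate of $\Psi$ is a sum of integrals of the type in Lemma 5.2. Each integral involves at most one selector, one copy of the core, and the decision at $E$. The last of these has no ties, and its probability of working tends to zero along with its derivatives. Hence $\Psi$ and its Jacobian $D\Psi$ are jointly continuous in $(J,\epsilon,\delta)$ near $(J^0,0,0)$.

At this point, with the fast variables listed first, (8) gives
$$D\Psi=\begin{bmatrix}-W&0\\ *&L^s\end{bmatrix}.$$
Here $W$ is block diagonal, with blocks $1-\alpha$ and $(1-\alpha)\Pi_{F_1}\xi_m\Pi_{F_1}$. It is symmetric and positive definite because $\xi_m\ge\eta$.

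Near $J^0$, at $\delta=0$, the values on the selectors and on $E$ enter no slow equation other than their own. Hence $L^s$ is block triangular, with diagonal blocks $L_\eta$, $-2p_iI$ and $-\eta I$. It is therefore admissible, and $D\Psi$ has a one–dimensional kernel.

By (P), for all small $\epsilon,\delta>0$ there is a zero $J^{\epsilon,\delta}$ of $\Psi$, and $J^{\epsilon,\delta}\to J^0$ as $(\epsilon,\delta)\to0$. It is a fixed point of $H_\delta$ for $F_1$.

*Step 4: stability.* At $J^{\epsilon,\delta}$ we have $Ds=\mathrm{diag}(I,\epsilon I)\,D\Psi$. As $(\epsilon,\delta)\to0$, this matrix tends to $\mathrm{diag}(-W,0)$. So one group of its eigenvalues converges to those of $-W$. Moreover,
$$\det\big(D\Psi-\tau\,\mathrm{diag}(\epsilon I,I)\big)\longrightarrow\det(-W)\det(L^s-\tau I)$$
locally uniformly in $\tau\in\mathbb C$. The left side vanishes exactly when $\epsilon\tau$ is an eigenvalue of $Ds$. So the remaining eigenvalues, divided by $\epsilon$, converge to those of $L^s$.

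Exactly one of these limits is zero. The corresponding eigenvalue is itself zero, by translation symmetry. The same two limits apply to the compression to $\mathcal H$, which respects the blocks. Therefore $Ds$ is admissible for all small $\epsilon,\delta>0$. Lemmas 3.1 and 5.1 give a fixed point satisfying (c) for every $K\ge1$.

*Step 5: performance.* The bounds in (a) and (b) are unaffected by lifting, so we take $K=1$.

As $\epsilon\to0$, we have $J^*(0)\to0$. Also $g_A>0$ and $g_B+\beta g_A=c_B(u_1)<0$. Bellman's equation on the core then gives $J^*(A)\to g_A$ and $J^*(B)=J^*(B')\to0$. It follows that $J^*(E)\to1/(1-\alpha)$, and that working is the only optimal action at $E$.

The bound on $J(E,y)$ follows from Steps 2 and 3. If $q(y)$ is the probability that $\mu$ works at $(E,y)$, then
$$J_\mu(E,y)\le q(y)J^*(E)+(1-q(y))\,\alpha J^*(B).$$
Since $q\to0$ uniformly as $\delta\to0$, this proves (a).

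Under every stationary policy, the core and the selectors have invariant mass $O(\epsilon)$. The only other nonzero reward is the unit reward at $E$. Thus every average reward is at least $-O(\epsilon)$. Under $\mu$, the mass of $E$ is also $O(\epsilon)$. Under an optimal policy, $w_E=\eta/\epsilon$ while all other $w_m$ are bounded, so the mass of $E$ tends to one. This proves (b).

Fixing a small $\epsilon$, and then a small $\delta_0$, completes the proof of Theorem 5.1. **q.e.d.**

## 5.3 Other Bases

If the problem may depend on the temperature and stability is not required, the construction applies to every space in Lemma 4.2.

**Theorem 5.2** *Let $F$ be as in Lemma 4.2, with a uniform label. For every $\alpha\in(0,1)$, $\delta>0$ and $\Delta>0$, there is a labelled problem with at most five actions per state and a mode $B$ with the following property. For every space that covers $F$, the operator $H_\delta$ has a fixed point $J$ for which $J(B,\cdot)-J^*(B)$ has root mean square at least $\Delta$. In particular, the method is inconsistent for the bases of Example 3.2, and for those of Example 3.3 in every positive degree.*

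**Proof:** Take a seed, and put $z=(f_A,f_B)$. Consider open rectangles $I\subset\Re^2$ whose boundaries have probability zero under the law of $z$. As in Lemma 5.3, Lemma 4.1 shows that finitely many vectors
$$\Pi_F[\mathbf 1\{z\in I_i\}Z_{m_i}(z)]$$
generate $F^2$ as a convex cone. This property survives small perturbations of the vectors.

Use one copy of the core, two delay modes as before, and one selector for each $i$. Describe $I_i$ by four inequalities $a\cdot z+b>0$, where each $a$ is a signed coordinate vector. Accepting pays nothing. It leads to $D_{m_i}$ with probability $\frac12$ and to each core mode with probability $\eta$. Each inequality supplies a rejecting action, which pays $-\alpha\eta b$ and leads to core mode $n$ with probability $\eta(1-a_n)$.

Set $J(0)=0$, $J(m)=f_m$ on the core, and
$$J(D_m)=\frac{\alpha\epsilon}{1-\alpha+\alpha\epsilon}\,f_m.$$
The residual vanishes on the delay modes. These values determine the policy at any temperature $\delta'$. The advantage of accepting over a rejecting action is $\alpha\eta(a\cdot z+b)+O(\epsilon)$.

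The core component of $s(J)$ is linear in the probabilities $P(0,\cdot)$. Let $\eta$, $\epsilon/\eta$ and $\delta'/\eta$ tend to zero. By bounded convergence, the coefficient of $P(0,i)$ tends to half of the $i$th vector above. For small parameters these coefficients therefore generate $F^2$ as a cone.

Give every mode a positive starting probability, add probability to the selectors so as to cancel the core component, and scale the probabilities so that $P(0,0)>0$. On the selectors define $J$ to be $\Pi_FT_\delta J$. Finally, choose the reward at state $0$ so that the residual there is zero. Then $s(J)=0$ at temperature $\delta'$.

Multiplying $J$ and all rewards by $\delta/\delta'$ gives a fixed point at temperature $\delta$. Since $J^*(B)$ is a constant, the error at $B$ is at least $\delta/\delta'$ times the standard deviation of $f_B$. This exceeds $\Delta$ for small $\delta'$. Lemma 3.1 completes the proof. **q.e.d.**

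# 6 Recovering Consistency

Randomizing the policy yields existence of fixed points but, as we have seen, not consistency. Sufficient randomness in the *state* does yield it. The argument is a standard use of compactness, in the spirit of Ref. [5].

**Proposition 6.1** *Under the assumption of Section 2, suppose that the transition laws have uniformly bounded densities with respect to $\lambda$. Then (3) holds for every increasing sequence of spaces $V_k$ with dense union.*

**Proof:** Let $J$ be a fixed point, and put $\pi=\pi_{\mu_J}$ and $h=T_\delta J$. Both the projection and $P_{\mu_J}$ are nonexpansive in $L^2(\pi)$. Hence $\|J\|_\pi\le\sup|g|/(1-\alpha)$.

The operators $P_a$ are Hilbert–Schmidt, and $h(x)$ is a Lipschitz function of $Q_J(x,\cdot)$. So the functions $h$, over all fixed points and all $k$, lie in a compact subset of $L^2(\lambda)$. Therefore
$$\|J-h\|_\lambda\le\sqrt{C/c}\;\mathrm{dist}_\lambda(h,V_k)\to0$$
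uniformly. The bounded densities give $\|TJ-Th\|_\infty\to0$. By (1), $\|h-Th\|_\infty\le b_\delta+o(1)$, and so $\|h-J^*\|_\infty\le b_\delta/(1-\alpha)+o(1)$. **q.e.d.**

This hypothesis fails for labelled problems with a continuous label, and for deterministic systems on a continuous state space. To cover such cases we modify the operator.

Let $S_t(x)=\mathrm{sign}(x)(|x|-t)^+$. Let $V_1\subset V_2\subset\cdots$ have dense union, and suppose that there are numbers $\varrho_l\to0$ such that
$$\mathrm{dist}_\lambda(S_t\circ f,V_{k+l})\le\varrho_l\|f\|_\lambda\qquad\text{for all }t\ge0,\ k,l\ge1,\ f\in V_k. \tag{9}$$
Trigonometric polynomials of degree $2^k$ on each mode satisfy (9) with $\varrho_l=2^{-l}$, because $\|(S_t\circ f)'\|\le\|f'\|\le2^k\|f\|$.

Let $\Pi_\mu^k$ be the projection onto $V_k$ in $L^2(\pi_\mu)$. Let $[\,\cdot\,]$ denote truncation to $[-\bar J,\bar J]$, where $\bar J=\sup|g|/(1-\alpha)$. Define
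$$\bar H_nJ=\Big[\frac1n\sum_{k=n+1}^{2n}\Pi^k_{\mu_J}T_\delta J\Big].$$

**Theorem 6.1** *Under the assumption of Section 2 and condition (9), each $\bar H_n$ has a fixed point, and its fixed points satisfy (3) as $n\to\infty$.*

**Proof:** Consider the map that sends $f\in V_{2n}$ to the average in brackets, evaluated at $J=[f]$. It has bounded range. The policy depends continuously on $f$, uniformly over states. Weak limits of the corresponding invariant densities are invariant, so by uniqueness these densities are weakly continuous in $f$. The map is therefore continuous, and Brouwer's theorem gives existence.

For consistency we use an energy increment argument of the kind familiar from regularity lemmas (Ref. [16]). Let $J$ be a fixed point. Put $\pi=\pi_{\mu_J}$, $h=T_\delta J$ and $h_k=\Pi^k_{\mu_J}h$, and note that $|h|\le\bar J$. Choose $f_n\in V_n$ with $\|f_n-J^*\|_\lambda\to0$.

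The function $S_t^2$ is convex, with derivative $2S_t$. Hence, for $k>n$,
$$\|S_t(h_k-f_n)\|_\pi^2-\|S_t(h-f_n)\|_\pi^2\le2\langle S_t(h_k-f_n),h_k-h\rangle_\pi\le C_1\big(\|h_{k+l}-h_k\|_\pi+\varrho_l\big).$$
The last step uses (9) and the orthogonality of $h_{k+l}-h$ to $V_{k+l}$. The constant $C_1$ does not depend on $J,n,k,l$ or $t$.

The increments $h_{k+1}-h_k$ are mutually orthogonal, so $\sum_k\|h_{k+l}-h_k\|_\pi^2\le l\bar J^2$. With $l=\lfloor\sqrt n\rfloor$, the average of the right side over $n<k\le2n$ tends to zero. We now use convexity again, together with the facts that $S_t$ is 1–Lipschitz and that truncation does not increase the distance to $J^*$. This gives
$$\|S_t(J-J^*)\|_\pi\le\|S_t(h-J^*)\|_\pi+o(1), \tag{10}$$
uniformly over fixed points.

Let $\mu$ be a policy that maximizes $P_a|J-J^*|$ at every state. By (1), $|h-J^*|\le b_\delta+\alpha P_\mu|J-J^*|$. Invariance of $\pi_\mu$ gives $\lambda P_\mu\le(C/c)\lambda$. Jensen's inequality then yields
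$$\|S_{b_\delta+\alpha t}(h-J^*)\|_\lambda\le\sqrt{C/c}\,\|S_t(J-J^*)\|_\lambda. \tag{11}$$

Set $t_0=2\bar J$ and $t_{j+1}=b_\delta+\alpha t_j$. We have $S_{t_0}(J-J^*)=0$. By (10), (11) and induction, $\|S_{t_j}(J-J^*)\|_\lambda\to0$ for each $j$, uniformly over fixed points. Since $t_j\to b_\delta/(1-\alpha)$, this proves (3). **q.e.d.**

In particular, the averaged operator is consistent on the problem of Theorem 5.1.

# 7 TD and its Attractors

TD(0) follows a single trajectory, draws $a_t$ from $\mu_{\Phi r_t}$, and updates
$$r_{t+1}=r_t+\gamma_t\,\phi(x_t)\big(g_{a_t}(x_t)+\alpha(\Phi r_t)(x_{t+1})-(\Phi r_t)(x_t)\big).$$
The attractor of Theorem 5.1 also traps this recursion.

**Corollary 7.1** *Fix $K$ and $\delta$ in Theorem 5.1, and let $\mathcal N$ be a neighborhood of the circle of spurious fixed points. Let the step sizes be deterministic, positive and nonincreasing. The probability that $r_t\in\mathcal N$ for all $t$ tends to one as $r_0$ approaches the circle and $\sum_t\gamma_t^2\to0$.*

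**Proof:** We use the Poisson equation method of Ref. [17]. An asymptotically stable compact set has a smooth local Lyapunov function $U\ge0$, which vanishes exactly on the set and is nonincreasing along solutions (Ref. [18]). Shrink $\mathcal N$ to a compact neighborhood inside the domain of $U$. There is $a>0$ such that, for small steps, $U(r_t)\ge a$ at the first exit from $\mathcal N$.

Put $f_r(x)=\nabla U(r)\cdot\phi(x)\,(T_\delta\Phi r-\Phi r)(x)$. Let $P_r$ and $\pi_r$ be the kernel and the invariant distribution of $\mu_{\Phi r}$. Then $\pi_rf_r\le0$.

The kernels satisfy a uniform Doeblin condition at state $0$, and they are Lipschitz in $r$ in total variation. Hence the equation $q_r-P_rq_r=f_r-\pi_rf_r$ has a nonnegative solution that is bounded and Lipschitz in $r$ on compact sets. Before the exit time, the process $U_t=U(r_t)+\gamma_tq_{r_t}(x_t)$ therefore satisfies
$$\mathrm E[U_{t+1}\mid\text{past}]\le U_t+C_2(\gamma_t^2+\gamma_t-\gamma_{t+1}).$$
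By the maximal inequality for nonnegative supermartingales, the exit probability is at most
$$\Big(U(r_0)+C_3\big(\gamma_0+\textstyle\sum_t\gamma_t^2\big)\Big)\Big/a.$$
**q.e.d.**

On–policy weights, exploration, exact representation of $J^*$, and an arbitrarily large Fourier basis are thus not enough, even together, to make every attractor of TD accurate. Our examples are engineered, and the attraction we establish is local. Two questions remain:

1. Is there a fixed problem on which TD, started from a natural random initialization, reaches a spurious attractor with probability bounded away from zero as the basis grows?
2. Can the averaging in Theorem 6.1, which spans exponentially many frequencies, be replaced by a cheaper modification that retains on–policy weights?
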